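# The Cost of Fixed Class Regions in Kernel-Based Multi-Category Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An 'all-together' Support Vector machine maps its input to an $(M-1)$-dimensional space which is divided, in advance, into $M$ congruent class regions. Hill and Doucet suggested that adapting these regions might do the work of a richer feature space. The two options are compared here.

Consider data in a high-dimensional unit ball which a linear machine with adapted regions separates with margin $\gamma$. With the standard regions, the best margin that a bounded kernel chosen before the data can guarantee is shown to be of order exactly $\gamma^{M-1}(\log 1/\gamma)^{2M-4}$, for fixed $M$ as $\gamma\to0$. If $M$ may grow, the logarithm of the reciprocal of this margin is $\min\{M,\gamma^{-1/2}\}$ to within a logarithmic factor.

The loss also affects test error. For fixed $M\ge4$ and any fixed dot-product kernel with a linear term, there are such problems on which the standard machine needs more than $\gamma^{-(2M-3)}$ points to reach error $\gamma^3$, however it is regularised. Pairwise coupling needs at most $\gamma^{-5}$, up to logarithms.

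## 1. Introduction

In the framework of Hill and Doucet (2007) a multi-category classifier has two geometric ingredients, a feature space and a division of the output space into class regions. Usually the first is chosen with care, while the second is taken from a regular simplex. In their Subsection 2.3 those authors propose varying the regions, and remark that this might avoid the need for a more complicated feature space. They leave open how much can be gained, and whether a well chosen kernel would gain it too.

The main contribution of this work is to answer both questions in terms of the margin, which governs their optimisation problem and their generalisation bound. Fixing the regions can reduce a margin of $\gamma$ to about $\gamma^{M-1}$. For fixed $M$ the best of all bounded kernels recovers a factor of order $(\log1/\gamma)^{2M-4}$, and no more. For $\gamma$ of order $M^{-2}$ every bounded kernel leaves a margin exponentially small in $M$.

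The central idea is that the winning score has a kink at each class boundary. A class which takes priority over the others must follow this kink closely along its own boundary. Scores built from a kernel are holomorphic after averaging, and can follow a kink only if it is slight. Each further class therefore forces another reduction in scale.

The problem is set up in Section 2, and earlier work is discussed in Section 3. Section 4 derives the bound for all kernels and Section 5 the matching constructions. Test error is treated in Section 6.

## 2. Setting up the Comparison

The standard machine is recalled in Subsection 2.1 and adapted regions are described in Subsection 2.2. The main result is stated in Subsection 2.3. Inputs lie in the unit ball of $\mathbb R^d$, and the classes are $\Theta=\{1,\dots,M\}$ with $M\ge2$. A *feature map* is any map $\Phi$ from this ball into the unit ball of a Hilbert space.

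### 2.1 Standard Class Regions

The machine computes $\mathbf f(\mathbf x)=\mathbf W\Phi(\mathbf x)+\mathbf b\in\mathbb R^{M-1}$ and selects the nearest of $M$ unit target vectors $\mathbf y(\theta)$. The margin of a point of class $\vartheta$ against class $\theta$ is $\mathbf v_\theta^T(\vartheta)\mathbf f(\mathbf x)$, where $\mathbf v_\theta(\vartheta)$ is the unit vector along $\mathbf y(\vartheta)-\mathbf y(\theta)$. The Frobenius norm is written $\|\mathbf W\|$.

The regions are *standard* when the targets form a regular simplex. It is then convenient to use the scores
$$g_\theta=\sqrt{\tfrac{M-1}{M}}\;\mathbf y^T(\theta)\mathbf f=\langle\mathbf w_\theta,\Phi\rangle+b_\theta ,$$
for which $\sum_\theta\|\mathbf w_\theta\|^2=\|\mathbf W\|^2$ and $g_\vartheta-g_\theta=\sqrt2\,\mathbf v_\theta^T(\vartheta)\mathbf f$. Any family of scores takes this form once its mean is subtracted, which does not increase the norm. With equal class weights, and after rescaling, problem (10) of Hill and Doucet is that of Weston and Watkins (1999),
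$$\text{Minimise}\quad\frac12\sum_\theta\|\mathbf w_\theta\|^2+C\sum_{i=1}^N\sum_{\theta\ne\vartheta_i}\max\{0,\,1-g_{\vartheta_i}(\mathbf x_i)+g_\theta(\mathbf x_i)\}.\tag{1}$$

**Definition 1 (Standard Margin)** *For a finite labelled set $S$, let $\mu_\Phi(S)$ be the supremum of*
$$\min_{(\mathbf x,\vartheta)\in S}\ \min_{\theta\ne\vartheta}\,[g_\vartheta(\mathbf x)-g_\theta(\mathbf x)]$$
*over all scores with $\sum_\theta\|\mathbf w_\theta\|^2\le1$ and arbitrary offsets.*

For a machine with no margin errors, the complexity term in bound (55) of Hill and Doucet is at least of order $\mu_\Phi(S)^{-2}$.

### 2.2 Adapted Class Regions

**Definition 2 ($\gamma$-Problem)** *Let $0<\gamma\le1$. A finite labelled set $S$ is a $\gamma$-problem if there are affine functions $a_\theta$, with gradients $\mathbf u_\theta$, such that*
$$a_\vartheta(\mathbf x)-a_\theta(\mathbf x)>\gamma\|\mathbf u_\vartheta-\mathbf u_\theta\|\qquad\text{for all }(\mathbf x,\vartheta)\in S,\ \theta\ne\vartheta.\tag{2}$$

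Thus a linear machine classifies $S$ correctly, with every point further than $\gamma$ from the boundary of its region.

This describes what a free choice of targets can achieve. If a linear $\mathbf f$ with $\|\mathbf W\|\le1$ has margin above $\gamma$ for some targets, then (2) holds with $a_\theta=\mathbf y^T(\theta)\mathbf f$. Conversely, given (2) with $d\ge M-1$, perturb the $\mathbf u_\theta$ to be affinely independent. Project onto the span of their differences, take as targets the $\mathbf u_\theta$ centred at their circumcentre and rescaled, and absorb the constant terms in $\mathbf b$. This gives margin $\gamma$ with $\|\mathbf W\|^2=M-1$.

### 2.3 The Best Guaranteed Margin

The feature map may depend on $d$, $M$ and $\gamma$, but not on the data. Define
$$\mu^*(M,\gamma)=\inf_d\ \sup_\Phi\ \inf_{\gamma\text{-problems }S}\ \mu_\Phi(S).$$

**Theorem 1**

*(a) For fixed $M$ and $\gamma\to0$, with constants depending only on $M$,*
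$$\mu^*(M,\gamma)\asymp\gamma^{M-1}\left(\log\frac1\gamma\right)^{2M-4}.$$
*The kernel $K_0(\mathbf x,\mathbf x')=2/(3-\mathbf x^T\mathbf x')$ attains this order. The worst case for the linear kernel is of order $\gamma^{M-1}$.*

*(b) There are absolute constants $c,c',\gamma_0>0$ such that, for all $M\ge2$ and $\gamma\le\gamma_0$,*
$$c\min\{M,\gamma^{-1/2}\}\le\log\frac1{\mu^*(M,\gamma)}\le c'\min\{M,\gamma^{-1/2}\}\log\frac M\gamma .$$

The proof is completed in Subsection 5.3. The following lemma shows that no other targets chosen in advance do much better than the regular simplex.

**Lemma 1** *Fix $\Phi$ and any distinct targets. Suppose that with these every $\gamma$-problem can be separated with margin $\varepsilon$ and $\|\mathbf W\|\le1$. Then $\mu_\Phi(S)\ge2M^{-3/2}\varepsilon$ for every $\gamma$-problem $S$.*

**Proof of Lemma 1**
Let $\Delta$ be the diameter of the set of targets. By the triangle inequality their pairwise distances sum to at least $(M-1)\Delta$, and so have mean at least $2\Delta/M$.

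For each permutation $\pi$ of $\Theta$ let $\mathbf f^\pi$ separate the relabelled problem, and put $g^\pi_\theta=(\mathbf y(\pi\theta)-\mathbf y(1))^T\mathbf f^\pi$. These scores have total norm at most $\sqrt M\Delta$. On class $\vartheta$ they satisfy $g^\pi_\vartheta-g^\pi_\theta\ge\varepsilon\|\mathbf y(\pi\vartheta)-\mathbf y(\pi\theta)\|$. Averaging over $\pi$ gives the result. ∎

## 3. Discussion of Previous Work

Three lines of work are relevant, and each supplies ideas used below.

### 3.1 Geometric Margins

It is known that 'all-together' machines do not maximise the distances in (2), and Tatsumi and Tanino (2014) develop methods which do. Daniely, Sabato, and Shalev-Shwartz (2012) imitate class trees by linear machines with rapidly decreasing weights, and the hard problems here are of that kind. Diakonikolas, Iakovidis, and Ma (2026) show that the multi-class perceptron can be superpolynomially slow under Gaussian inputs, and give a pairwise learner. These results concern linear scores, and leave open whether a kernel removes the difficulty.

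### 3.2 Bounds for All Kernels

Limits on the margin of every embedding were studied by Ben-David, Eiron, and Simon (2002). Exponentially small bounds for halfspaces are due to Buhrman, Vereshchagin, and de Wolf (2007) and Sherstov (2008). The former rest on Beigel's (1994) analysis of decision lists, which Thaler (2016) extends to composed functions. Applying Markov's inequality repeatedly along a list is Beigel's idea.

Those results concern two classes, where the geometric margin is itself exponentially small. Nor does it suffice to give each rule of a Boolean list its own class, since the scores $(M-j)z_j$, with $1/2$ for the default class, then have polynomial margin. We know of no earlier result which limits all kernels on linear machines with a large geometric margin.

Averaging an arbitrary kernel over a symmetric family of problems follows Daniely, Linial, and Shalev-Shwartz (2014). The exponential weight in Lemma 3 plays a role like that of the decaying dual polynomials of Bun, Kothari, and Thaler (2018).

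### 3.3 Polynomial Constructions

The kernel $K_0$ is a form of that of Shalev-Shwartz, Shamir, and Sridharan (2011). Klivans and Servedio (2008) represent intersections of halfspaces by Chebyshev polynomials. Beygelzimer et al. (2019) combine the two to turn an 'all-together' margin into a one-against-all margin. Theorem 3(c) is their construction, included for completeness.

## 4. A Bound for All Kernels

Subsection 4.1 introduces the hard problems. Holomorphic scores are treated in Subsection 4.2, and the general case is reduced to these in Subsection 4.3.

### 4.1 Basic Definitions

Let $L\ge2$ be a parameter, and put
$$n=M-1,\quad\tau=5\gamma,\quad k=\lceil5L\rceil,\quad\kappa=5000\,\tau L^2,\quad\beta=\max\{e^{-L},\,2\tau\kappa^{n-1}\}.\tag{3}$$
Throughout this Section it is assumed that $\kappa\le1$.

**Definition 3 (Priority Rule)** *For $\mathbf z\in\mathbb R^n$ let $h(\mathbf z)$ be the least $j$ with $z_j>\tau/2$, or $M$ if there is none. Let*
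$$\mathcal T=\left\{\tfrac{i}{16k^2}:i=0,\dots,4k^2\right\},\quad\Gamma=(-\mathcal T)\cup(\tau+\mathcal T),\quad Z=\left\{\mathbf z\in\Gamma^n:\|\mathbf z\|_1\le\tfrac12\right\}.$$

Let $\zeta_1,\dots,\zeta_n$ be linear functionals of norm one. Any finite set of inputs satisfying
$$|\zeta_j(\mathbf x)-\tau/2|\ge\tau/4\quad\text{for all }j,\tag{4}$$
labelled by $h(\boldsymbol\zeta(\mathbf x))$, is a $\gamma$-problem. To see this take $a_j=\rho^j(\zeta_j-\tau/2)$ and $a_M=0$. For $j<l$ the ratio $(a_j-a_l)/\|\mathbf u_j-\mathbf u_l\|$ tends to $\zeta_j-\tau/2$ as $\rho\downarrow0$, and $\tau/4>\gamma$.

Markov's inequality (Rivlin, 1990) states that a polynomial $P$ of degree at most $k$, with $|P|\le1$ on $[0,r]$, has $|P'|\le2k^2/r$ there. Applying it to successive derivatives and summing the Taylor series gives
$$|P(t)-P(0)|\le e^{2k^2|t|/r}-1\qquad\text{for all }t.\tag{5}$$

### 4.2 Holomorphic Scores

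**Lemma 2** *Let $E$ be holomorphic near the disc $|t|\le1/2$, real for real $t$, and bounded by $e^L$ on that disc. If $|E(t)|\le2e^{4Lt}$ for $t\in\mathcal T$, then $|E(-\tau)-E(0)|\le\kappa/2$.*

**Proof of Lemma 2**
The function $\tilde E(t)=e^{-4Lt}E(t)$ is bounded by $e^{3L}$ on the disc and by $2$ on $\mathcal T$. Let $P$ be its Taylor polynomial of degree $k$. Cauchy's estimates give $|\tilde E-P|\le e^{3L}2^{-k}\le1$ for $|t|\le1/4$. Hence $|P|\le3$ on $\mathcal T$ and, by Schwarz's lemma, $|(\tilde E-P)(-\tau)|\le4\tau$.

Let $m$ be the maximum of $|P|$ on $[0,1/4]$. Every point of this interval is within $1/(32k^2)$ of $\mathcal T$. Markov's inequality therefore gives $m\le3+m/4$, so that $m\le4$.

Now use $E(-\tau)=e^{-4L\tau}\tilde E(-\tau)$, the bound $|\tilde E(0)|\le2$ and equation (5). As $8k^2\tau\le288\tau L^2\le1$,
$$|E(-\tau)-E(0)|\le4\left(e^{8k^2\tau}-1\right)+4\tau+8L\tau\le2316\,\tau L^2\le\kappa/2.\qquad∎$$

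**Lemma 3** *Let $G_1,\dots,G_M$ be holomorphic on the open Euclidean unit ball of $\mathbb C^n$ and real at real points. Suppose that all differences $D_{A,B}=G_A-G_B$ are bounded by $1$, and that $D_{h(\mathbf z),\theta}(\mathbf z)\ge0$ for all $\mathbf z\in Z$ and all $\theta$. Then*
$$D_{n,M}(\tau\mathbf e_n)-D_{n,M}(\mathbf 0)\le\beta .$$

**Proof of Lemma 3**
For $1\le j\le n$ and a tail $\mathbf t\in\Gamma^{n-j}$ write $[s,\mathbf t]=(0,\dots,0,s,\mathbf t)$, with $s$ in position $j$. Put $\omega(\mathbf t)=h([0,\mathbf t])$, which exceeds $j$. Define the jump across the boundary of class $j$, and its weighted maximum, by
$$J_j(\mathbf t)=D_{j,\omega(\mathbf t)}[\tau,\mathbf t]-D_{j,\omega(\mathbf t)}[0,\mathbf t],\qquad V_j=\max\Big\{e^{-L},\ \max_{\|\mathbf t\|_1\le1/4}e^{-4L\|\mathbf t\|_1}J_j(\mathbf t)\Big\}.$$
For $j=n$ the tail is empty, so it suffices to show that $V_n\le\beta$.

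For every tail with $\|\mathbf t\|_1<1$,
$$|D_{j,\omega(\mathbf t)}[0,\mathbf t]|\le V_j\,e^{4L\|\mathbf t\|_1}.\tag{6}$$
Indeed, if $\|\mathbf t\|_1\le1/4$ then $[0,\mathbf t]$ and $[\tau,\mathbf t]$ lie in $Z$. The difference $D_{j,\omega(\mathbf t)}$ is non-positive at the first point and non-negative at the second, so the left side of (6) is at most $J_j(\mathbf t)$. If $\|\mathbf t\|_1>1/4$ then the right side is at least $1$.

When $\|\mathbf t\|_1\le1/4$, each function $s\mapsto D_{A,B}[s,\mathbf t]$ is bounded by $1$ for $|s|\le3/4$. Its derivative on $[0,\tau]$ is thus at most $2$ in modulus, and $V_1\le\max\{e^{-L},2\tau\}$.

Now let $j\ge2$ and $\|\mathbf t\|_1\le1/4$. Put $Q=V_{j-1}e^{4L\|\mathbf t\|_1}\ge e^{-L}$, and compare the classes $j$ and $\omega(\mathbf t)$ with class $j-1$ through
$$E_+(s)=D_{j-1,j}[s,\mathbf t],\qquad E_-(s)=D_{j-1,\omega(\mathbf t)}[s,\mathbf t].$$
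The label of $[s,\mathbf t]$ is $j$ for $s\ge\tau$ and $\omega(\mathbf t)$ for $s\le0$. Apply (6) at level $j-1$ to the tail $(s,\mathbf t)$. Since $e^{4L\tau}\le2$, this gives
$$|E_+(\tau+r)|\le2Qe^{4Lr},\qquad|E_-(-r)|\le Qe^{4Lr}\qquad(r\in\mathcal T).$$
Lemma 2 therefore applies to both $E_+(\tau+\cdot)/Q$ and $E_-(-\,\cdot)/Q$, and yields $|E_\pm(\tau)-E_\pm(0)|\le\kappa Q/2$.

As $D_{j,\omega(\mathbf t)}[s,\mathbf t]=E_-(s)-E_+(s)$, it follows that $J_j(\mathbf t)\le\kappa Q$. Hence $V_j\le\max\{e^{-L},\kappa V_{j-1}\}$, and induction gives $V_n\le\beta$. ∎

### 4.3 Presentation of the Bound

**Theorem 2** *Let $L\ge2$, let $\kappa\le1$ in (3), and let $d\ge2\gamma^{-2}(L+\log12M)$. For every feature map $\Phi$ on the unit ball of $\mathbb R^d$ there is a $\gamma$-problem $S$ with*
$$\mu_\Phi(S)\le6\beta=6\max\left\{e^{-L},\ 10\gamma\,(25000\,\gamma L^2)^{M-2}\right\}.$$

For example, take $L=M$ and $\gamma=1/(75000M^2)$. In dimension $O(M^5)$, every feature map then has a problem with $\mu_\Phi(S)\le6e^{-M}$.

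**Proof of Theorem 2**
For $\mathbf U\in\{\pm1\}^{d\times n}$ let $\zeta_j$ be the inner product with the $j$th column of $\mathbf U/\sqrt d$. Let $S_{\mathbf U}$ consist of those inputs $\mathbf x=\boldsymbol\sigma/\sqrt d$, with $\boldsymbol\sigma\in\{\pm1\}^d$, which satisfy (4), labelled by $h(\boldsymbol\zeta(\mathbf x))$. This is a $\gamma$-problem.

Put $\mu=6\beta$, so that $6e^{-L}\le\mu\le1$. Suppose that every $S_{\mathbf U}$ has scores $g^{\mathbf U}_\theta$ of total norm at most $1$ and margin at least $\mu$.

*Offsets.* Shift the offsets so that the largest is $0$. The winning score is then always at least $-1$, so a class with offset below $-3$ labels no point. Raising such offsets to $-3$ preserves the margin. Thus all offsets may be taken in $[-3,0]$, and any two scores differ by at most $5$.

*Averaging.* With $\mathbf U$ and $\boldsymbol\sigma$ independent and uniform, define the real polynomials
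$$G_\theta(\mathbf z)=\mathbb E\Big[g^{\mathbf U}_\theta(\mathbf x)\prod_{i=1}^d\big(1+\sigma_i(\mathbf U\mathbf z)_i\big)\Big].$$
Write $\chi_I=\prod_{i\in I}(\mathbf U\mathbf z)_i$ and $\sigma_I=\prod_{i\in I}\sigma_i$. Expanding the product gives
$$G_\theta(\mathbf z)=\mathbb E\,b^{\mathbf U}_\theta+\sum_{I\subseteq\{1,\dots,d\}}\big\langle\,\mathbb E[\chi_I\mathbf w^{\mathbf U}_\theta],\ \mathbb E[\sigma_I\Phi(\mathbf x)]\,\big\rangle .$$
The rows of $\mathbf U$ are independent with mean zero. For complex $\mathbf z$ with $\|\mathbf z\|\le1$ the $\chi_I$ are therefore orthogonal, with $L^2$ norms $\|\mathbf z\|^{|I|}\le1$. The $\sigma_I$ are orthonormal. By the Bessel and Cauchy–Schwarz inequalities the sum has modulus at most $1$. Hence $|G_A-G_B|\le5$ on the complex unit ball.

*Margins.* For $\mathbf z\in Z$ the product in the definition of $G_\theta$ is a probability density. Under it $\zeta_j(\mathbf x)$ is the average of the $d$ independent signs $\sigma_iU_{ij}$, each of mean $z_j$. By Hoeffding's inequality, $|\zeta_j-z_j|\le\tau/4$ for all $j$ except with probability
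$$p\le2Me^{-d\tau^2/32}\le e^{-L}/6 .$$
Outside this exceptional event $\mathbf x$ belongs to $S_{\mathbf U}$ with label $h(\mathbf z)$. Therefore
$$G_{h(\mathbf z)}(\mathbf z)-G_\theta(\mathbf z)\ge\mu-6p\ge\mu/2\qquad(\theta\ne h(\mathbf z)).$$

The functions $G_\theta/5$ satisfy the hypotheses of Lemma 3. Using the last inequality at $\tau\mathbf e_n$ and at $\mathbf 0$ gives $\mu/5\le\beta$, a contradiction. ∎

## 5. Attaining the Bound

Subsection 5.1 collects two preliminary facts. The constructions follow in Subsection 5.2, and are combined with Theorem 2 in Subsection 5.3.

### 5.1 Preliminaries

Classes absent from $S$ can be given very negative offsets. The bounds below only improve as $M$ decreases (for small $\gamma$, in part (b)), so it is assumed that all classes occur.

Put $\tilde{\mathbf x}=(\mathbf x,1)/\sqrt2$ and $\mathbf p_\theta=(\mathbf u_\theta,a_\theta(\mathbf 0))$. Each $a_A-a_B$ changes sign on the ball, so $0<\|\mathbf p_A-\mathbf p_B\|\le\sqrt2\|\mathbf u_A-\mathbf u_B\|$. Equation (2) then gives
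$$(\mathbf p_\vartheta-\mathbf p_\theta)^T\tilde{\mathbf x}\ge\tfrac\gamma2\|\mathbf p_\vartheta-\mathbf p_\theta\|\qquad\text{for }(\mathbf x,\vartheta)\in S.\tag{7}$$

Next, $K_0(\mathbf x,\mathbf x')=\sum_{m\ge0}2^{-m-1}(\tilde{\mathbf x}^T\tilde{\mathbf x}')^m$. For $\|\mathbf p\|\le1$ the function $(\mathbf p^T\tilde{\mathbf x})^m$ therefore has norm at most $2^{(m+1)/2}$ in its feature space.

Let $P$ have degree at most $k$, where $k\ge1$, and let $|P|\le1$ on $[0,1]$. The inequality of V. Markov (Rivlin, 1990) states that $|P^{(m)}(0)|\le2^mT_k^{(m)}(1)$, where $T_k$ is the Chebyshev polynomial. Summing over $m$,
$$\|P(\mathbf p^T\tilde{\mathbf x})\|_{K_0}\le\sqrt2\,T_k(1+2\sqrt2)\le8^k.\tag{8}$$

### 5.2 Three Constructions

**Theorem 3** *In any dimension, every $\gamma$-problem has standard margin at least*

*(a) $M^{-1/2}(\gamma/4M)^{M-1}$ with the linear kernel, and half of this with $K_0$;*

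*(b) $c_M\gamma^{M-1}(\log1/\gamma)^{2M-4}$ with $K_0$, where $c_M>0$ and $\gamma$ is small enough in terms of $M$;*

*(c) $M^{-3/2}\,64^{-\lceil\gamma^{-1/2}\log4M\rceil}$ with $K_0$.*

**Proof of Theorem 3**

*Part (a).* Cluster the $\mathbf p_\theta$ by repeatedly merging the two closest clusters. Each merge $\nu$ contributes a link of length $\delta_\nu$ between a closest pair of points, and the links form a spanning tree. The $M-1$ merges themselves form a rooted tree, in which lengths do not increase away from the root. If $A$ and $B$ are first united by $\nu$ then $\|\mathbf p_A-\mathbf p_B\|\ge\delta_\nu$, and the path between them uses only links of $\nu$ and its descendants.

Put $\eta=\gamma/4M$. Set $r_\nu=1$ at the root, and for a merge $\nu$ with parent $\pi$ set
$$r_\nu=r_\pi\max\{\delta_\nu/\delta_\pi,\ \eta\}.$$
Give each link the new length $r_\nu$, keeping its direction, and place one class at the origin. This produces points $\mathbf p'_\theta$ of norm at most $M$.

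A descendant $\nu'$ of $\nu$ is stretched by at least the factor $r_\nu/\delta_\nu$. If it is stretched by more, then $\eta$ was used on the way down, and $r_{\nu'}\le\eta r_\nu$. For $A$ and $B$ first united by $\nu$, it follows that
$$\Big\|(\mathbf p'_A-\mathbf p'_B)-\frac{r_\nu}{\delta_\nu}(\mathbf p_A-\mathbf p_B)\Big\|\le M\eta r_\nu=\frac{\gamma r_\nu}4 .$$
By (7), the scores $\mathbf p'^T_\theta\tilde{\mathbf x}$ separate this pair by at least $\gamma r_\nu/4$. After normalisation the margin is at least
$$\frac\gamma4\,M^{-3/2}\min_\nu r_\nu\tag{9}$$
with the linear kernel, and half of this with $K_0$. Finally, $r_\nu\ge\eta^{M-2}$.

*Part (b).* By (a) it may be assumed that $M\ge3$. If the merges do not form a path, or if some ratio $\delta_\nu/\delta_\pi$ exceeds $\sqrt\gamma$, then $\min_\nu r_\nu\ge\eta^{M-3}\sqrt\gamma$. In that case (9) is at least of order $\gamma^{M-3/2}$, which suffices.

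Otherwise number the classes so that merge $j$ joins class $j$ to $\{j+1,\dots,M\}$, with $\delta_{j+1}\le\sqrt\gamma\,\delta_j$. Translate so that $\mathbf p_M=\mathbf 0$. For $\theta\ge j$ one has $\|\mathbf p_\theta\|\le\sum_{i\ge j}\delta_i\le2\delta_j$. The functions $t_{j\theta}=\mathbf p_\theta^T\tilde{\mathbf x}/(2\delta_j)$ thus satisfy $|t_{jj}|\le1$, and $|t_{j\theta}|\le\sqrt\gamma$ for $\theta>j$.

Take $k=\lfloor\frac15\log(1/\gamma)\rfloor$, so that $64^k\le1/\gamma$, and define the polynomials
$$q(t)=\frac{1-T_k(1-2t)}{2k^2t},\qquad\psi(t)=\frac{k^2}2\int_0^tq(s)^2\,ds .$$
Since $q(\sin^2\alpha)=\sin^2(k\alpha)/(k^2\sin^2\alpha)$, one has $q(0)=1$ and $0\le q(t)\le\min\{1,1/(k^2t)\}$ on $[0,1]$. Thus $\psi$ is increasing on $\mathbb R$, has degree below $2k$, and satisfies $\psi(0)=0$ and $\psi(1)\le1$. Applying (5) to $q$ shows that $\psi'\ge k^2/4$ on $[-2\sqrt\gamma,2\sqrt\gamma]$ when $\gamma$ is small.

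Set $m_1=\gamma/4$ and, for $2\le j\le M-1$, set $c_j=m_{j-1}/4$ and $m_j=c_jk^2\gamma/16$. The scores are
$$g_\theta=t_{1\theta}+\sum_{2\le j\le\min\{\theta,M-1\}}c_j\,\psi(t_{j\theta}).$$
As $c_j\le\gamma$, equation (8) shows that each has norm at most $M$.

Let $A<B$, and consider a point labelled by one of these two classes. In $g_A-g_B$ the terms with $j\le A$ occur in pairs. By monotonicity each pair favours the correct class. By (7), $|t_{AA}-t_{AB}|\ge\gamma/4$, while $|t_{AB}|\le\sqrt\gamma$. The pair with $j=A$ therefore contributes at least $m_A$.

There remain the terms $c_j\psi(t_{jB})$ of $g_B$ with $j>A$. If the label is $A$, these total at most $\sum_{j>A}c_j\le m_A/2$. If the label is $B$, comparison with class $M$ gives $t_{jB}\ge0$, and they favour $B$. Every gap is thus at least
$$\frac{m_{M-1}}2=\frac\gamma8\left(\frac{k^2\gamma}{64}\right)^{M-2},$$
and division by $M^{3/2}$ proves (b).

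*Part (c).* Put $s_{AB}=(\mathbf p_A-\mathbf p_B)^T\tilde{\mathbf x}/\|\mathbf p_A-\mathbf p_B\|$ and
$$g_A=-\sum_{B\ne A}T_k(1-2s_{AB})^2,\qquad k=\lceil\gamma^{-1/2}\log4M\rceil .$$
On class $A$ one has $g_A\ge-(M-1)$. For $B\ne A$, equation (7) gives
$$g_B\le-T_k(1+\gamma)^2\le-\tfrac14(1+\sqrt{2\gamma})^{2k}\le-M.$$
By (8) the total norm is at most $M^{3/2}64^k$. ∎

### 5.3 Summary of Margin Bounds

**Proof of Theorem 1**
Theorem 2 with $L=M\log(1/\gamma)$, together with Theorem 3(b), gives the order of $\mu^*$ in (a).

For (b), take $L=(75000\gamma)^{-1/2}$, so that $\kappa=1/3$. For small $\gamma$, Theorem 2 gives $\mu^*\le\max\{e^{-L/2},e^{-M}\}$. The other inequality follows from Theorem 3(a) and (c).

It remains to show that the order $\gamma^{M-1}$ in Theorem 3(a) is the worst case for the linear kernel. Let $\tau\le1/(2M)$ and label $\{-1/M,0,\tau,1/M\}^n$ by $h$. This is a $\gamma$-problem by (4). Given affine scores of total norm at most $1$ and margin $\mu>0$, follow the proof of Lemma 3, with $V_j$ now the unweighted maximum of $J_j$ over all tails from this grid.

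Then $V_1\le\sqrt2\,\tau$. The affine function $E_+$ is bounded by $V_{j-1}$ at $\tau$ and $1/M$, and $E_-$ is bounded by $V_{j-1}$ at $0$ and $-1/M$. Their slopes are at most $4MV_{j-1}$ in modulus, so $V_j\le8M\tau V_{j-1}$. Hence $2\mu\le V_n=O(\gamma^{M-1})$. ∎

## 6. An Example of Slow Learning

A small margin weakens a generalisation bound, but need not cause errors. In this Section it is shown to cause them for kernels of the form
$$K(\mathbf x,\mathbf x')=\varphi(\mathbf x^T\mathbf x'),\qquad\varphi(t)=\sum_{m\ge0}\lambda_mt^m,\quad\lambda_m\ge0,\quad\lambda_1>0,\quad\varphi(1)=1.\tag{10}$$
On the unit sphere these include $K_0$ and the linear, Gaussian and normalised inhomogeneous polynomial kernels.

**Theorem 4** *Fix $M\ge4$ and a kernel (10). For all sufficiently small $\gamma$ there is a distribution, supported on a $\gamma$-problem on a unit sphere of dimension $O(\gamma^{-4M})$, with the following property. If $100\le N\le\gamma^{-(2M-3)}$ then, with probability at least $1/2$ over $N$ independent training points, every solution of (1), for every $C\in(0,\infty]$, has test error greater than $\gamma^3$.*

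**Proof of Theorem 4**
Constants may depend on $M$ and $\lambda_1$. Use the notation of Section 4 with $L=M\log(1/\gamma)$. Then $|Z|$ and $\beta/\gamma^{M-1}$ are bounded by powers of $\log(1/\gamma)$.

*The distribution.* With probability $\gamma^{5/2}$ draw $\mathbf z$ uniformly from $Z$. Otherwise take one of the two *main points*, $\mathbf 0$ and $\tau\mathbf e_n$, with equal probability. Draw an index $\xi$ uniformly from $\lceil10\gamma^{-(4M-6)}\rceil$ possibilities. The input is $\mathbf x=(\mathbf z,\sqrt{1-\|\mathbf z\|^2}\,\mathbf e_\xi)$, with label $h(\mathbf z)$. The support is a $\gamma$-problem by (4).

By the union bound and the Markov and Hoeffding tail inequalities, the following all hold with probability at least $1/2$:

- the indices $\xi_i$ are distinct;
- at most $10\gamma^{5/2}N$ of the $\mathbf z_i$ are not main points;
- each main point occurs at least $N/3$ times.

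Fix such a sample.

*Reducing the objective.* Let $\Phi_0(\mathbf z)=\bigoplus_m\sqrt{\lambda_m}\,\mathbf z^{\otimes m}$. The Gram matrix is that of the vectors $\Phi_0(\mathbf z_i)\oplus\nu_i\mathbf e_i$, where $\nu_i^2=1-\varphi(\|\mathbf z_i\|^2)\in[\frac34\lambda_1,1]$. A test point with a new index thus has scores $G_\theta(\mathbf z)=\langle\mathbf w_\theta,\Phi_0(\mathbf z)\rangle+b_\theta$. After minimising over the components along the $\mathbf e_i$, these scores minimise $\frac12\|\mathbf W\|^2+\mathcal L(\mathbf G)$, where
$$\mathcal L(\mathbf G)=\sum_i\ell_i(\mathbf G(\mathbf z_i)),\qquad\ell_i(\mathbf g)=\min_{\mathbf r\in\mathbb R^M}\Big[\frac{\|\mathbf r\|^2}{2\nu_i^2}+C\sum_{\theta\ne\vartheta_i}\max\{0,1-(\mathbf g+\mathbf r)_{\vartheta_i}+(\mathbf g+\mathbf r)_\theta\}\Big].$$

Each $\ell_i$ is convex. With $s=\min\{C,1\}$ it satisfies two bounds.

1. If $\|\mathbf g\|_\infty\le R$ with $R\ge1$, then $\ell_i(\mathbf g)=O(sR^2)$. To see this take $\mathbf r=\mathbf 0$ or $\mathbf r=(1+2R)\mathbf e_{\vartheta_i}$.
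2. If $g_{\vartheta_i}-g_\theta\le1/2$ for some $\theta\ne\vartheta_i$, then $\ell_i(\mathbf g)\ge s/128$. Indeed, either $\|\mathbf r\|_\infty\ge1/8$ or one hinge is at least $1/4$.

Comparison with zero scores gives $\|\mathbf W\|=O(\sqrt N)$. The Lagrange multipliers of (1) lie in $[0,C]$, so also $\|\mathbf W\|=O(CN)$. Together these give $\|\mathbf W\|=O(sN)$.

*The jump between the main points.* Put
$$\boldsymbol\Delta=\Phi_0(\tau\mathbf e_n)-\Phi_0(\mathbf 0),\qquad J=\langle\mathbf w_n-\mathbf w_M,\boldsymbol\Delta\rangle,$$
and note that $\|\boldsymbol\Delta\|^2\ge\lambda_1\tau^2$. The claim is that, for some $c>0$,
$$J>0\quad\text{and}\quad J\ge c\,\gamma^{M-3/2}\|\mathbf W\|.\tag{11}$$
If $J>1$ this follows from $\|\mathbf W\|=O(\sqrt N)$.

Suppose that $J\le1$. As $J$ is the sum of the gaps between classes $n$ and $M$ at the two main points, one of these gaps is at most $1/2$. Hence $\mathcal L(\mathbf G)\ge sN/384$. Consider the competing scores
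$$G^\circ_n=-G^\circ_M=\frac{\langle\boldsymbol\Delta,\Phi_0\rangle}{\|\boldsymbol\Delta\|^2}-\frac12,\qquad G^\circ_\theta=-\frac12\quad(\theta<n).$$
They have zero loss at the main points and are $O(1/\gamma)$ on $Z$, so $\mathcal L(\mathbf G^\circ)=O(sN\sqrt\gamma)$. By convexity and optimality along the segment towards $\mathbf G^\circ$,
$$\mathcal L(\mathbf G)-\mathcal L(\mathbf G^\circ)\le\langle\mathbf W,\mathbf W^\circ-\mathbf W\rangle\le J/\|\boldsymbol\Delta\|^2 .$$
For small $\gamma$ this gives $J\ge\lambda_1\tau^2sN/768$. This is positive and at least of order $\gamma^2\|\mathbf W\|$. Since $M\ge4$, equation (11) follows.

*An error is forced.* Suppose that $G_{h(\mathbf z)}(\mathbf z)$ is a largest score at every $\mathbf z\in Z$. All classes occur in $Z$, so the offsets differ by at most $\sqrt2\|\mathbf W\|$. The series for $\Phi_0$ has norm at most $1$ on the complex unit ball. There the $G_\theta$ are holomorphic and differ by at most $3\|\mathbf W\|$. Lemma 3 now gives $J\le3\beta\|\mathbf W\|$, which contradicts (11) for small $\gamma$.

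Some $\mathbf z\in Z$ is therefore misclassified whenever it is drawn with a new index. The test error is at least $\gamma^{5/2}/(2|Z|)>\gamma^3$. ∎

Pairwise coupling with hard-margin linear machines has no such difficulty. A hyperplane which separates $m$ independent points of the unit ball with margin $\gamma$ has, with probability $1-\delta$, error $O\big((\gamma^{-2}\log^2(m/\gamma)+\log(1/\delta))/m\big)$ (Shawe-Taylor, Bartlett, Williamson, & Anthony, 1998). A pair of classes with total probability $p$ receives about $pN$ points, and so contributes at most $\gamma^{-2}/N$ to the overall error, up to logarithms. The vote is correct whenever all comparisons involving the true class are correct. For every fixed $M$, error $\gamma^3$ is thus reached with $\gamma^{-5}$ points, up to logarithms.

## 7. Conclusion

The freedom to vary the class regions, proposed by Hill and Doucet, cannot be replaced by a choice of feature space made in advance. For a fixed number of classes the worst-case loss of margin has been determined up to constants, over all bounded kernels. For fixed dot-product kernels with a linear term, the standard machine has no sample bound polynomial in $M$, $1/\gamma$ and the reciprocal of the error. Pairwise coupling does have one, even though the data are separable by a single linear machine.

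Three limitations remain. A logarithmic factor separates the bounds of Theorem 1(b). Theorem 4 needs a dimension larger than the sample, and does not cover all kernels. Finally, the boundaries could be rotated independently of any target vectors. Theorems 2 and 4 apply unchanged to that larger family of problems, but its exact order for fixed $M$ has not been determined here.
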